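# A Short Proof of the Reconstruction Guarantee for Single-Cell Lineage Tracing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang, Khodaverdian and Yosef gave an explicit number $K$ of CRISPR-Cas9 recording sites for reconstructing a cell phylogeny down to a prescribed depth, given mutation rate $\lambda$, minimum edge length $\ell$ and no missing data. We give a short, self-contained proof of this guarantee from one tail bound and one cut in a graph. The proof shows that $(1+\lambda\ell)K/6$ sites suffice, and that $K/6$ suffice when the prescribed depth is the full height of the tree. It therefore recovers the original statement, constants included, for full reconstruction and whenever $\lambda\ell\le 5$. Some restriction is necessary: the original derivation uses the approximation $1-e^{-\lambda\ell}\approx\lambda\ell$, and a four-leaf example shows that the statement can fail for large $\lambda\ell$. The same proof resolves well-separated triplets in trees with no minimum edge length.

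## Introduction

In CRISPR-Cas9 lineage tracing, dividing cells acquire irreversible and heritable mutations at engineered sites. Their phylogeny is then inferred from the mutations read at the end of the experiment. Unrelated cells can acquire the same mutation, and a short edge may carry none, so a basic question is how many sites are enough.

Wang et al. [1, 2] gave the first answer. Their main theorem [1, Theorem 1] guarantees reconstruction down to a chosen depth when edge lengths are bounded below. The proof constructs a triplets oracle with a numerical decision threshold. It reduces to the least separated triplet by stochastic monotonicity, controls two counts with separate tail bounds, and verifies a recursive algorithm. Their Theorem 2, for trees with arbitrarily short edges, uses a further oracle condition and the supertree algorithm of Aho et al. [3]. More recently, An et al. [4] proved guarantees for Neighbor-Joining on moment-matched estimates of the tree distances.

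In this paper, we prove Theorems 1 and 2 of [1] by one argument, with a necessary correction when $\lambda\ell$ is large. It uses no oracle, monotonicity lemma, supertree algorithm or distance estimate. We compare two pairs of cells character by character, so that we need only a lower bound on the expected gap and an upper bound on the chance of a misleading character. The two pairs need not share a cell. This lets us control all pairs across a cut at once, and correctness of the algorithm follows without induction.

The model, the algorithms, the formula for the probability of a shared mutation, and the cancellation of mutations above a common ancestor all come from [1]. Our tail bound is the classical Chernoff–Bhattacharyya bound [5], which we prove in full. The Threshold Algorithm of [1] is single-linkage clustering [6]. Ghoshdastidar et al. [7] studied single linkage in terms of comparisons between pairs, in a Gaussian model. All theorem numbers from [1], and our correction, refer to the preprint. We make no claim about the wording of the journal version [2].

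## Problem Setup and Model Assumptions

### Generative Process

Let $\mathcal T$ be a rooted binary tree with positive edge lengths and $n\ge2$ leaves, all at depth $1$. Each of $k$ independent characters has state $0$ at the root. Along each lineage, a character in state $0$ mutates at rate $\lambda>0$ and takes state $j\ge1$ with probability $q_j$. It then never changes again. Lineages evolve independently after they split. Write

$$q=\sum_j q_j^2,\qquad \theta=1-e^{-\lambda}.$$

The states at all leaves are observed, except in Corollary 2. There, a character can drop out on an edge, masking all leaves beneath it, or at a single leaf. Dropouts are independent of one another and of the mutations, and have the same law for every character. Each leaf is masked at a given character with probability $p_d<1$.

### Additional Definitions

Two leaves *match* at a character if they carry the same nonzero state. Let $s(x,y)$ be the number of characters at which $x$ and $y$ match. A *clade* is the set of leaves beneath a node, and $LCA$ denotes the lowest common ancestor in $\mathcal T$.

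**Definition 1 (Triplets).** *We write $(a,b|c)$ if $LCA(a,b)$ lies strictly below $LCA(a,b,c)$. The depth of this triplet is the depth of $LCA(a,b,c)$. It is $\ell$-separated if the two ancestors are at distance at least $\ell$. A tree resolves it correctly if one of its clades contains $a$ and $b$ but not $c$.*

Fix $\ell\in(0,1]$, $d^*\in[0,1]$ and $\zeta\in(0,1)$. As in [1], let

$$\delta(t)=(1-q)e^{-\lambda t}+qe^{-\lambda(2-t)},\qquad \delta^*=\min_{0\le t\le d^*}\delta(t).$$

Note that $\delta(0)=1-q+qe^{-2\lambda}\le1$. The number of characters required in [1, Theorem 1] is

$$K=\frac{(96\log n+32\log(1/\zeta))\,(\ell+\theta q)}{\lambda\ell^2\,\delta^*\,\delta(0)}.$$

## Summary of Results

Our Theorem 1 holds for all values of the parameters. Its first consequence is the main theorem of [1].

**Corollary 1.** *Suppose that $\lambda\ell\le5$ or $d^*=1$, and that $k\ge K$. With probability at least $1-\zeta$, an $O(kn^2)$-time algorithm correctly resolves all $\ell$-separated triplets of depth at most $d^*$. If every edge starting at depth at most $d^*$ has length at least $\ell$, these are all the triplets of depth at most $d^*$.*

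The last sentence gives [1, Theorem 1]. The sentence before it gives [1, Theorem 2], without the additional lower bound on $k$ imposed there. The hypothesis "$\lambda\ell\le5$ or $d^*=1$" takes the place of the approximation $1-e^{-\lambda\ell}\approx\lambda\ell$ in [1]. Proposition 1 in the appendix shows that it cannot simply be deleted.

The consequence for missing data [1, Corollary 2] also follows.

**Corollary 2.** *Suppose that all edges have length at least $\ell$, and take $d^*=1$. With missing data as above, $k\ge K/(6(1-p_d)^3)$ characters suffice to recover $\mathcal T$ in polynomial time with probability at least $1-\zeta$.*

In a separate section, we use the same tail bound to recover [1, Theorem 3], which assumes upper bounds on edge lengths and on $\lambda q$. The main proof does not depend on that section.

## Partial Reconstruction of Phylogenies by Comparing Pairs

**Lemma 1.** *Let $(X_i,Y_i)$, $1\le i\le k$, be independent copies of a pair $(X,Y)$ of possibly dependent indicators. If $E[Y-X]\ge g>0$ and $P[X>Y]\le\nu$, then*

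$$P\Big[\sum_iY_i\le\sum_iX_i\Big]\le\exp\Big(-\frac{kg^2}{4(g+\nu)}\Big).$$

**Proof:** Let $\pi_\pm=P[Y-X=\pm1]$, so that $\pi_+\ge\pi_-+g$ and $\pi_-\le\nu$. Consider a sequence of $k$ differences with at least as many $-1$'s as $+1$'s. The product giving its probability does not decrease if every factor $\pi_+$ or $\pi_-$ is replaced by $\sqrt{\pi_+\pi_-}$. Summing the new products over all sequences bounds the probability in question by

$$\big(1-\pi_+-\pi_-+2\sqrt{\pi_+\pi_-}\big)^k\le\exp\big(-k(\sqrt{\pi_+}-\sqrt{\pi_-})^2\big).$$

Finally, $\sqrt{\pi_+}-\sqrt{\pi_-}\ge\sqrt{\pi_-+g}-\sqrt{\pi_-}\ge g/(2\sqrt{g+\nu})$. ∎

We use the algorithm of [1], with edges of equal similarity deleted together.

**Threshold Algorithm**

1. For $t=0,\dots,k+1$, let $G_t$ be the graph on the leaves that joins $x$ and $y$ when $s(x,y)\ge t$.
2. Return the tree whose clades are the connected components of these graphs.

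The components refine as $t$ grows, so they do form a tree. The algorithm takes time $O(kn^2)$ and uses none of the model parameters. If a binary output is wanted, any refinement retains the guarantee below.

**Theorem 1.** *With no missing data and no lower bound on edge lengths, the Threshold Algorithm correctly resolves, with probability at least $1-\zeta$, all $\ell$-separated triplets of depth at most*

*(i) $d^*$, if $k\ge(1+\lambda\ell)K/6$;*

*(ii) $d^*-\ell$, if $k\ge K/6$.*

**Proof:** Set $(D,\kappa)=(d^*,1+\lambda\ell)$ in case (i) and $(D,\kappa)=(d^*-\ell,1)$ in case (ii). Consider two pairs of leaves $a\ne b$ and $x\ne y$, which may overlap. Call $(a,b;x,y)$ *relevant* if $LCA(x,y)$ has depth $d\le D$ and is an ancestor of $LCA(a,b)$ at distance at least $\ell$. We first show that, with probability at least $1-\zeta$,

$$s(a,b)>s(x,y)\quad\text{for every relevant }(a,b;x,y).\tag{1}$$

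*One character.* Two leaves whose LCA has depth $h$ match if the character mutates above the LCA, or if it mutates to the same state on both lineages below. This has probability

$$p(h)=1-e^{-\lambda h}+qe^{-\lambda h}\big(1-e^{-\lambda(1-h)}\big)^2,$$

and differentiating gives $p'=\lambda\delta$.

Fix a relevant $(a,b;x,y)$. Let $Y$ indicate that $a,b$ match and $X$ that $x,y$ match. If the character is already mutated at $LCA(x,y)$, then $X=Y=1$. So $X>Y$ requires it to be unmutated there and then to mutate to the same state on the lineages of $x$ and $y$. Lemma 1 therefore applies with

$$g=\lambda\int_d^{d+\ell}\delta(t)\,dt,\qquad \nu=e^{-\lambda d}\theta^2q.$$

*The exponent.* The function $e^{\lambda t}\delta(t)$ is increasing, and $1-e^{-\lambda\ell}\ge\ell\theta$ by concavity. Hence

$$g\ge(1-e^{-\lambda\ell})\,\delta(d)\ge\ell\theta e^{-\lambda d}\delta(0).\tag{2}$$

We also have $g\ge\lambda\ell\delta^*/\kappa$. In case (i), this follows from the first inequality in (2) and $1-e^{-z}\ge z/(1+z)$. In case (ii), it holds because $[d,d+\ell]\subseteq[0,d^*]$. Thus

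$$\frac{4(g+\nu)}{g^2}=\frac4g\Big(1+\frac\nu g\Big)\le\frac{4\kappa}{\lambda\ell\delta^*}\cdot\frac{\ell+\theta q}{\ell\,\delta(0)}=\frac{\kappa K}{24\log n+8\log(1/\zeta)}\le\frac{k}{\log(n^4/\zeta)}.$$

By Lemma 1, $P[s(a,b)\le s(x,y)]\le\zeta/n^4$, and a union bound gives (1).

*The cut.* Assume (1), and let $(a,b|c)$ be $\ell$-separated with depth at most $D$. Let $V$ be the clade of the child of $LCA(a,b,c)$ that lies above $a$ and $b$. If $x\in V$ and $y\notin V$, then $LCA(x,y)$ is $LCA(a,b,c)$ or one of its ancestors, so $(a,b;x,y)$ is relevant. The graph $G_{s(a,b)}$ therefore contains the edge $ab$ and no edge leaving $V$. The component of $a$ in this graph contains $b$ but not $c$. ∎

**Proof of Corollary 1:** If $\lambda\ell\le5$, apply (i). If $d^*=1$, apply (ii), since every $\ell$-separated triplet has depth at most $1-\ell$. For the last sentence, the path from $LCA(a,b,c)$ to $LCA(a,b)$ begins with an edge of length at least $\ell$. ∎

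**Proof of Corollary 2:** As in [1], compare the pairs in a triplet using only the characters observed in all three leaves. A leaf is observed when none of the dropouts on its lineage occurs. These are independent events, some shared between lineages, so all three leaves are observed with probability $\epsilon\ge(1-p_d)^3$.

Multiplying $X$ and $Y$ by the indicator of this event multiplies $g$, $\nu$ and the exponent in Lemma 1 by $\epsilon$. The calculation for case (ii) then shows that, with probability at least $1-\zeta$, the pair $a,b$ is strictly the most similar in every triplet $(a,b|c)$. This determines $\mathcal T$, because the clade of $LCA(a,b)$ is the complement of $\{c:(a,b|c)\}$. ∎

## Upper-Bounded Edge Lengths and the Bottom-Up Algorithm

Here we keep the plan of the proof in [1], and use Lemma 1 and a direct estimate for the calculations.

At each character, the *label* of a set of leaves is their common state if they all agree, and $0$ otherwise. The label of a node is that of its clade. The Bottom-Up Algorithm starts from the singletons and repeatedly merges two sets whose labels match at the largest number of characters.

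For an upper bound $\rho$ on edge lengths, put $c=\rho^2/\ell$, $q_{\max}=\max_jq_j$, and

$$R=1-e^{-\lambda\rho},\qquad B=(e^{-\lambda\ell}+2\lambda\rho q_{\max})^2,\qquad C=2\rho e^{-\lambda}+4\lambda\rho^2q_{\max}.$$

**Theorem 2.** *Suppose that no data are missing, all edge lengths lie in $[\ell,\rho]$, $Rq_{\max}\le3/16$, and $\eta:=\lambda q(1+C+cB)<1$. The Bottom-Up Algorithm recovers $\mathcal T$ with probability at least $1-\zeta$ if*

$$k\ge\frac{4\log(2n^2/\zeta)}{\lambda e^{-\lambda}\ell\,(1-\eta)^2}.$$

This contains [1, Theorem 3]. That theorem has the same conditions on edge lengths and $q_{\max}$, assumes $\lambda q\max(1,c)<\beta<1/(1+C+2B)$, and requires

$$k\ge\frac{20\log n+10\log(1/\zeta)}{\lambda e^{-\lambda}\ell\,\sigma(\sigma-2\beta B)},\qquad\text{where }\sigma=1-\beta(1+C).$$

Under these assumptions $1-\eta\ge\sigma-\beta B>0$, so $(1-\eta)^2\ge\sigma(\sigma-2\beta B)$.

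**Proof:** Fix a character and a state $j\ge1$, and let $y=Rq_j\le3/16$. Given that the parent of a node is unmutated, the node has label $j$ with probability at most $y+2y^2$. This follows by induction from the leaves. Either $j$ arises on the incoming edge, or the node is unmutated and both its children have label $j$, and $y+(y+2y^2)^2\le y+2y^2$. The probability is also at most $q_j$, by considering one leaf. It is therefore at most $\phi q_j$, where

$$\phi=\min\{1,\ R(1+2Rq_{\max})\}.$$

Let $u,w$ be non-sibling nodes with disjoint clades, named so that the parent $v$ of $u$ is at least as deep as the parent of $w$. Let $LCA(u,w)$ have depth $d$ and let $v$ have depth $d+\alpha$. Then $\ell\le\alpha\le1-d$. Put $A=1-e^{-\lambda\alpha}$.

Given that $LCA(u,w)$ is unmutated, the labels of $u$ and $w$ are independent, and each equals $j$ with probability at most $(A+(1-A)\phi)q_j$. They then match with probability at most

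$$q\big(A+(1-A)\phi\big)^2\le\eta A.\tag{3}$$

The elementary inequality (3) is checked in the appendix.

Let $Y$ indicate that $v$ is mutated and $X$ that the labels of $u,w$ match. Both equal $1$ if $LCA(u,w)$ is mutated. So Lemma 1 applies with $g=(1-\eta)z$ and $\nu=\eta z$, where

$$z=e^{-\lambda d}A=\int_d^{d+\alpha}\lambda e^{-\lambda t}\,dt\ge\lambda\ell e^{-\lambda}.$$

It gives failure probability at most $\zeta/(2n^2)$, and there are at most $2n^2$ pairs. Hence, with probability at least $1-\zeta$, every such pair has fewer matches than its node $v$ has mutations.

Assume this, and suppose the current sets are clades of $\mathcal T$ that include those of such a pair $u,w$. Some current set other than the clade of $u$ lies beneath $v$. Its label matches that of $u$ at every mutation of $v$, so the algorithm does not choose $u,w$. Thus every merge joins siblings. ∎

## Discussion

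Two features make the proof of Theorem 1 short. First, Lemma 1 needs no upper bound on the similarity of the closer pair. There is then no worst-case separation to identify, which removes Lemmas 1, 6 and 7 of [1]. Second, comparing arbitrary pairs lets a single graph $G_t$ certify each triplet, whatever happens on short edges elsewhere. This removes the oracle, its threshold and the second algorithm. The identity $p'=\lambda\delta$ also explains the function $\delta$: up to the factor $\lambda$, it is the rate at which shared history increases the probability of a match.

We have not revisited the oracle statements of [1] themselves, its refinement for purely stochastic dropout, or the alternative bottom-up bound in its appendix. None is needed for the theorems above.

## Additional Proofs

### Necessity of the Factor $1+\lambda\ell$

**Proposition 1.** *Let $n=4$, $\ell=d^*=1/3$, $\zeta=1/2$ and $q\le1/2$. Then $K\le5000\,e^{\lambda/3}/\lambda$. For every algorithm, there is a tree with all edges of length at least $\ell$ on which it correctly resolves all triplets of depth at most $d^*$ with probability at most $1/3+ke^{-\lambda/3}$.*

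**Proof:** The bound on $K$ follows from $\delta(0)\ge1/2$, $\delta^*\ge e^{-\lambda/3}/2$ and $\ell+\theta q\le5/6$.

Let the children of the root be a leaf and a node $w$ at depth $1/3$. Beneath $w$ place three leaves, two of which have their LCA at depth $2/3$. The three choices of this pair give three trees. Couple them so that the states at $w$ and at the fourth leaf agree.

Except with probability at most $ke^{-\lambda/3}$, every character is mutated at $w$, and the three trees then produce identical data. Any one output resolves the triplet beneath $w$ correctly for at most one of them. Averaging over the three trees proves the claim. ∎

As $\lambda\to\infty$, this bound tends to $1/3<1-\zeta$ for $k=\lceil K\rceil$, and indeed for any $k=o(\lambda\ell K)$. So [1, Theorem 1] is false if read with no restriction on $\lambda\ell$, and the factor $1+\lambda\ell$ in Theorem 1(i) cannot be replaced by one of smaller order.

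### Proof of Inequality (3)

We bound the three terms of

$$\frac{(A+(1-A)\phi)^2}{A}=A+2(1-A)\phi+\frac{(1-A)^2\phi^2}{A}.$$

The first is at most $\lambda\alpha$.

For the second, convexity on $[0,1]$ and monotonicity beyond it give $e^{-\lambda t}\le e^{-\lambda}+\max(0,1-t)$ for $t\ge0$. Hence

$$(1-A)R=\lambda\int_\alpha^{\alpha+\rho}e^{-\lambda t}\,dt\le\lambda\rho e^{-\lambda}+\frac{\lambda(1-\alpha)}2.$$

Since $R\le\lambda\rho$, we obtain $2(1-A)\phi\le2(1-A)R+4R^2q_{\max}\le\lambda(1-\alpha+C)$.

For the third, $(1-A)\phi\le R\sqrt B$, and concavity gives $R/A\le R/(1-e^{-\lambda\ell})\le\rho/\ell$. So this term is at most $B\cdot\lambda\rho\cdot\rho/\ell=\lambda cB$.

The three bounds sum to $\lambda(1+C+cB)=\eta/q$. ∎
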